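\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rr}{\mathbb{R}_0}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\begin{document}
\title[Global optimality in defaultable assets]{Information, risk aversion and global optimality for investments in defaultable assets}
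\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Di Nunno and Sjursen characterized locally optimal investment in a defaultable asset by a martingale property of a process $M_\pi$. Their sufficient condition needs concavity along lines, which they verify for relative risk aversion at least one. Beyond elementary perturbations it also needs $M_\pi$ to be adapted. We give a global criterion for interior portfolios that needs neither. Suppose that $M_\pi$ is an It\^o integrator in a larger filtration. Suppose also that, under the marginal utility measure, its hidden drift is conditionally sub-Gaussian with constant $K$ per unit of volatility, and is revealed, with the volatility, within time $\delta$. Then the martingale property implies global optimality when relative risk aversion is at least $1-(1+K\sqrt\delta)^{-2}$. This threshold is sharp. For power utility and bounded portfolios we derive the drift hypothesis from the market data, given constant volatility and default parameters, a bounded Lipschitz Sharpe ratio and an explicit bound on the delay. For relative risk aversion at least one, we also replace uniform integrability in the local criterion by finiteness of expected utility. There we remove adaptedness for every filtration, provided the volatility has square integrable variation and the jump part has finite variation. For rough anticipating volatility adaptedness cannot simply be dropped.
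\end{abstract}

\maketitle

\section{Introduction: The market, the optimality criterion, the hidden information}

An investor who chooses fractions of wealth without observing the wealth faces a problem that is in general not concave. The average of two attainable payoffs need not be attainable, because the fraction that produces it depends on the unobserved ratio of the two wealth processes. So it is not clear when a first order condition identifies an optimum.

Di Nunno and Sjursen \cite[Theorem 3.3]{DS} attach to a portfolio $\pi$ a process $M_\pi$ and a measure $\Q_\pi$. Under a uniform integrability assumption they prove three statements. At a local maximum, $M_\pi$ has the martingale property under $\Q_\pi$. Conversely, if expected utility is concave along lines, this property gives local optimality against elementary perturbations. If moreover $M_\pi$ is adapted to the investor's information, it gives a local maximum. They verify the concavity for relative risk aversion at least one \cite[Lemma 3.4]{DS}. Adaptedness typically fails under delayed information.

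Our main result, Theorem \ref{main}, improves this criterion in three ways.
\begin{itemize}
\item It gives \emph{global} optimality, with neither adaptedness nor concavity along lines, when relative risk aversion is at least $1-(1+K\sqrt\delta)^{-2}$. This needs Assumption $A_{K,\delta}$: in some larger filtration $M_\pi$ is a semimartingale, and its hidden drift under $\Q_\pi$ has sub-Gaussian size $K$ and stays hidden for at most time $\delta$. The threshold is exact (Theorem \ref{sharp}).
\item It removes adaptedness from the local statement for \emph{every} filtration, if the volatility has square integrable variation and the jump part has finite variation. No semimartingale property is used here. Example \ref{rough} shows that some condition on the coefficients is needed.
\item In the necessary condition it replaces uniform integrability by a moment condition at two points of each line. For relative risk aversion at least one, this only says that expected utility is not $-\infty$ there.
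\end{itemize}
Theorem \ref{delay} derives $A_{K,\delta}$ from the market data for power utility, in a non-Markovian model with small delay. Like \cite[Theorem 3.3]{DS}, our results test a given portfolio that can be perturbed in both directions. We do not prove that an optimum exists.

\medskip
We use the market of \cite{DS}. On a complete probability space there are a Wiener process $W$, a Poisson random measure $N$ with intensity $\nu(dz)dt$ on $\Rr=\mathbb R\setminus\{0\}$, and a counting process $H$ of defaults with $H(T)<\infty$. We assume that $N$ and $H$ have no common jumps and put $\tilde N=N-\nu(dz)dt$. The bond has interest rate $\rho$ and the stock follows
\[
d^-S_1(t)=S_1(t-)\Big(\mu(t)dt+\sigma(t)d^-W(t)+\int_{\Rr}\theta(t,z)\tilde N(d^-t,dz)+\kappa(t)dH(t)\Big).
\]
The coefficients are measurable and c\`agl\`ad in time, but need not be adapted. We assume that $\theta>-1$, $\kappa\ge-1$, that $\sigma$ and $\theta$ are forward integrable, and that
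\begin{equation}\label{standing}
\int_0^T\!\!\int_{\Rr}\theta^2(s,z)\big(N(ds,dz)+\nu(dz)ds\big)<\infty\quad\text{a.s.}
\end{equation}
The investor's information is any filtration $\GG=(\G_t)$ satisfying the usual conditions. If trading stops at a $\GG$-stopping time $\tau$, we multiply $\mu-\rho$, $\sigma$, $\theta$ and $\kappa$ by $\ind_{[0,\tau]}$. Thus $\tau$ is covered without appearing in the notation.

The terminal wealth $X_\pi$ obtained from $x_0>0$ with the fraction $\pi$ in the stock is defined by the formula \cite[(1.9)]{DS}:
\begin{align}
\ln\frac{X_\pi}{x_0}={}&\int_0^T\Big[\rho+(\mu-\rho)\pi-\tfrac12\sigma^2\pi^2+\int_{\Rr}\big(\ln(1+\pi\theta)-\pi\theta\big)\nu(dz)\Big]ds\label{wealth}\\
&+\int_0^T\pi\sigma\,d^-W+\int_0^T\!\!\int_{\Rr}\ln(1+\pi\theta)\tilde N(d^-s,dz)+\int_0^T\ln(1+\pi\kappa)\,dH.\nonumber
\end{align}
For $U\in C^1(0,\infty)$ with $U'>0$, the problem is to maximize
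\[
J(\pi)=\E[U(X_\pi)]
\]
over the set $\A$ of Definition \ref{adm}. We set $J(\pi)=-\infty$ if $U(X_\pi)^-$ is not integrable.

\medskip
The perturbation method of \cite{DS} comes from \cite{BO,DMOP}. It was developed further in \cite{SDD} for progressive enlargements, where the price is observed. In \cite{CDR} optimality in continuous markets is related to $\mathcal A$-martingales, for which all forward integrals in a class $\mathcal A$ are required to be centred. Part ii) of Theorem \ref{main} derives a property of this kind from the elementary integrands alone.

Martingale measures for markets with two filtrations are studied in \cite{CKT}. Exponential utility with delay is treated in \cite{BD,D1,D2}. In those works the control is the number of shares, so wealth is linear in the control and the loss of concavity does not arise. When wealth is observed, global optimality follows from the classical num\'eraire argument, see \cite{KS,KK}. This is the case $K=0$ of our theorem, and we claim no novelty for it.

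Several tools are borrowed. Condition \eqref{subg} is a conditional form of the self-normalized condition in \cite{PKL}. The splitting into interleaved sums in Lemma \ref{expo} is Hoeffding's device for $m$-dependent variables \cite{Ho}. The gliding hump argument in Section 3 and the variations of paths in Section 4 are classical techniques.

Section 2 contains two lemmas on stochastic integrals. Section 3 contains the main theorem and the counterexamples. Section 4 treats delayed information.

\section{Mathematical framework: Forward integrals and hidden drifts}

We write $\nabla_\epsilon Y(s)=(Y(s+\epsilon)-Y(s))/\epsilon$ and $\mathbb B=L^1(\PP;C[0,T])$. Integrands are indexed by $(0,T]$.

\begin{definition}
The forward integral $\int_0^\cdot f\,d^-W$ is the limit in $\mathbb B$ of $\int_0^\cdot f\,\nabla_\epsilon W\,ds$ as $\epsilon\downarrow0$. Fix compact sets $C_m\uparrow\Rr$ with $\nu(C_m)<\infty$. The forward integral $\int_0^\cdot\int_{\Rr}f\,\tilde N(d^-s,dz)$ is the limit of the pathwise integrals $\int_0^\cdot\int_{C_m}f\,d\tilde N$, uniformly on $[0,T]$ in probability.
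\end{definition}

The first definition is the version of the integral of \cite{RV} used in \cite{DS}. In the second, \cite{DS} asks for $L^2$ convergence at each fixed time. We use uniform convergence so that the integral can be stopped.

Both integrals are linear, and they commute with stopping and with multiplication by bounded random variables. The first is continuous. The second is c\`adl\`ag and jumps by $f(s,z)$ at each atom $(s,z)$ of $N$. By \eqref{standing}, every field bounded by a finite random multiple of $\theta^2$ is forward integrable.

Let $\mathcal I$ be the vector space of c\`agl\`ad $\GG$-adapted $\beta$ such that $\beta\sigma$ and $\beta\theta$ are forward integrable. Its bounded elements form the space $\D$ of \emph{directions}. It contains the span $\D^e$ of the processes $\alpha\ind_{(t,t']}$, with $\alpha$ bounded and $\G_t$-measurable. For $\beta\in\D$ put
\[
\|\beta\|_\infty=\operatorname*{ess\,sup}_\omega\sup_t|\beta(t)|,\qquad \beta_\eta(t)=\frac1\eta\int_{(t-\eta)^+}^t\beta(s)\,ds\quad(0<\eta\le1).
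\]

\smallskip\noindent\textbf{Assumption $A_{\rm f.v.}$.} The sum $\Sigma$ of $|\sigma(0)|$ and the total variation of $\sigma$ on $[0,T]$ is square integrable, and $\int_0^T\int_{\Rr}|\theta|\,(N(ds,dz)+\nu(dz)ds)<\infty$ a.s.

\smallskip
Forward integrals have no dominated convergence theorem \cite[Example 2.3]{DS}. The next lemma is our substitute.

\begin{lemma}\label{smooth}
Under $A_{\rm f.v.}$ there is a seminorm $\|\cdot\|_*$ on $\D$ with the following properties.
\begin{enumerate}
\item[a)] $\D$ is complete for $\|\cdot\|_\infty+\|\cdot\|_*$, and $\E|\int_0^T\beta\sigma\,d^-W|\le\|\beta\|_*$.
\item[b)] $\|\beta\ind_{(R,R']}\|_*\le2\|\beta\|_*$ for all stopping times $R\le R'$.
\item[c)] For $\beta\in\D$, each $\beta_\eta$ lies in the closure of $\D^e$ in $\D$, and $\|\beta_\eta-\beta\|_*\to0$ as $\eta\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\sigma$ constantly after $T$ and define $Y=\int_0^\cdot\sigma\,dW$ pathwise, by integration by parts. Let $\osc_\epsilon$ be the modulus of continuity on $[0,T+2]$. Then $\epsilon|\nabla_\epsilon Y(s)-\sigma(s)\nabla_\epsilon W(s)|$ is at most $\osc_\epsilon W$ times the variation of $\sigma$ on $[s,s+\epsilon]$. Hence
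\[
\int_0^T|\nabla_\epsilon Y-\sigma\nabla_\epsilon W|\,ds\le\Sigma\osc_\epsilon W,\qquad\osc_\epsilon Y\le2\Sigma\osc_\epsilon W,
\]
and both bounds tend to zero in $L^1(\PP)$. Put $I_\epsilon\beta=\int_0^\cdot\beta\,\nabla_\epsilon Y\,ds$. A bounded c\`agl\`ad adapted $\beta$ is therefore in $\D$ if and only if $\epsilon\mapsto I_\epsilon\beta$ extends to a continuous map $[0,2]\to\mathbb B$. Its value at $0$ is then $\int_0^\cdot\beta\sigma\,d^-W$. Set
\[
\|\beta\|_*=\sup_{0<\epsilon\le1}\|I_\epsilon\beta\|_{\mathbb B}.
\]
Uniform limits of continuous maps are continuous, which gives a). Part b) is immediate.

For c), let $Y^\epsilon(s)=\epsilon^{-1}\int_s^{s+\epsilon}Y(r)\,dr$. Its derivative is $\nabla_\epsilon Y$, and its modulus of continuity is at most that of $Y$. The process $f=\beta_\eta$ has Lipschitz constant $\Lambda=2\|\beta\|_\infty/\eta$. Let $f^h\in\D^e$ be its left endpoint discretization with mesh $h$. Integration by parts on each cell gives
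\[
\|f-f^h\|_\infty\le\Lambda h,\qquad\sup_t|I_\epsilon(f-f^h)(t)|\le\Lambda T\osc_hY.
\]
So $f\in\D$ and $f^h\to f$ in $\D$.

Next, by Fubini's theorem,
\[
I_\epsilon\beta_\eta(t)=\frac1\eta\int_0^t\beta(r)\big[Y^\epsilon((r+\eta)\wedge t)-Y^\epsilon(r)\big]dr.
\]
Replacing $(r+\eta)\wedge t$ by $r+\eta$ changes this by at most $\|\beta\|_\infty\osc_\eta Y$, and turns it into
\[
\frac1{\epsilon\eta}\Big(\int_{\epsilon\vee\eta}^{\epsilon+\eta}-\int_0^{\epsilon\wedge\eta}\Big)\,v\,I_v\beta(t)\,dv.
\]
This is the integral of $v\mapsto I_v\beta$ against a signed measure of total mass one. Its positive part is carried by $[\epsilon,\epsilon+\eta]$. Its negative part is carried by $[0,\epsilon]$ and has mass $(\epsilon\wedge\eta)/(2(\epsilon\vee\eta))\le1/2$. If $\epsilon\le\sqrt\eta$, both parts lie within $\sqrt\eta$ of $\epsilon$. Otherwise the negative part has mass at most $\sqrt\eta/2$. Since $v\mapsto I_v\beta$ is bounded and uniformly continuous, $\|I_\epsilon\beta_\eta-I_\epsilon\beta\|_{\mathbb B}\to0$ uniformly in $\epsilon\le1$.
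\end{proof}

\subsection{An exponential inequality for hidden drifts}
Fix a probability $\Q\sim\PP$ and numbers $K\ge0$, $\delta>0$.

\begin{definition}
A measurable process $b$ is \emph{of type $(K,\delta)$ after $t_0$} under $\Q$ if, for a.e.\ $s\in(t_0,T)$,
\begin{equation}\label{subg}
\E_\Q\big[\exp\big(yb(s)-\tfrac12y^2K^2\sigma^2(s)\big)\,\big|\,\G_s\big]\le1\quad\text{for all }y\in\mathbb R,
\end{equation}
and $b(s)$ and $\sigma^2(s)$ are $\G_{s+\delta}$-measurable whenever $s+\delta<T$.
\end{definition}

For $\delta=T$ the measurability requirement is empty. We write $\mathcal E(\beta\cdot M)$ for the value at $T$ of the stochastic exponential of $\int\beta\,dM$.

\begin{lemma}\label{expo}
Let $\HH\supseteq\GG$ satisfy the usual conditions. Let $M=\bar M+\int_0^\cdot b\,ds$ be an $\HH$-semimartingale, where $\bar M$ is a $(\Q,\HH)$-local martingale with $\langle\bar M^c\rangle=\int_0^\cdot\sigma^2ds$ and $b$ is of type $(K,\delta)$ after $t_0$. Put $c=K\sqrt\delta$ and let $0<p\le(1+c)^{-2}$. If $\beta$ is c\`agl\`ad, $\GG$-adapted, zero on $(0,t_0]$ and $\beta\Delta M>-1$, then
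\begin{equation}\label{key}
\E_\Q\Big[\mathcal E(\beta\cdot M)^p\exp\Big(\frac p2\big(1-p(1+c)^2\big)\int_0^T\beta^2\sigma^2ds\Big)\Big]\le1.
\end{equation}
\end{lemma}

\begin{proof}
Put $V=\int_0^T\beta^2\sigma^2ds$. We first show that
\begin{equation}\label{lag}
\E_\Q\Big[\exp\Big(a\int_0^T\beta b\,ds-\tfrac12a^2c^2V\Big)\Big]\le1,\qquad a\in\mathbb R.
\end{equation}
Let $\zeta=a\delta\beta b-\frac12(a\delta\beta)^2K^2\sigma^2$ on $(0,T)$ and $\zeta=0$ elsewhere. By Fatou's lemma, \eqref{subg} extends to $\G_s$-measurable $y$. So $\E_\Q[e^{\zeta(s)}|\G_s]\le1$ for a.e.\ $s$. Also $\zeta(s)$ is $\G_{s+\delta}$-measurable for a.e.\ $s<T-\delta$. Conditioning backwards gives $\E_\Q[\exp\sum_{k\ge0}\zeta(u+k\delta)]\le1$ for a.e.\ $u\in(0,\delta)$. The exponent in \eqref{lag} is the average of these sums over $u$. Jensen's inequality proves \eqref{lag}.

Let $q=p(1+c)\in(0,1]$. Since $(1+x)^q\le1+qx$ for $x>-1$, the product formula for stochastic exponentials gives
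\[
\ln\mathcal E(q\beta\cdot\bar M)\ge q\ln\mathcal E(\beta\cdot\bar M)+\tfrac12q(1-q)V.
\]
Moreover $\ln\mathcal E(\beta\cdot M)=\ln\mathcal E(\beta\cdot\bar M)+\int_0^T\beta b\,ds$. For $c>0$, the logarithm of the variable in \eqref{key} is therefore at most
\[
\frac1{1+c}\ln\mathcal E(q\beta\cdot\bar M)+\frac c{1+c}\Big(\frac qc\int_0^T\beta b\,ds-\frac{q^2}2V\Big).
\]
A positive local martingale is a supermartingale, so $\E_\Q[\mathcal E(q\beta\cdot\bar M)]\le1$. H\"older's inequality and \eqref{lag} with $a=q/c$ give \eqref{key}. If $c=0$, then \eqref{subg} with $y=\pm1$ forces $b=0$ after $t_0$, and the second term is absent.
\end{proof}

\section{Optimization problem: local and global maxima}

\begin{definition}\label{adm}
The set $\A$ of \emph{admissible portfolios} consists of all $\pi\in\mathcal I$ such that $1+\pi\theta$ and $1+\pi\kappa$ are bounded below by a positive constant. We call $\pi\in\A$ \emph{interior} if
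\[
\theta_\pi=\frac\theta{1+\pi\theta}\quad\text{and}\quad\kappa_\pi=\frac\kappa{1+\pi\kappa}
\]
are bounded.
\end{definition}

Interiority is equivalent to $\pi\pm y\in\A$ for some constant $y>0$, so it is implicit in the perturbation argument of \cite{DS}. It implies $\pi+y\beta\in\A$ for every $\beta\in\D$ and small $|y|$.

\begin{definition}
An interior $\pi$ is a \emph{local maximum} if for each $\beta\in\D$ we have $J(\pi+y\beta)\le J(\pi)$ for all sufficiently small $|y|$. It is a \emph{weak local maximum} if this holds for each $\beta\in\D^e$. It is a \emph{global maximum} if it maximizes $J$ on $\A$.
\end{definition}

Fix $\pi\in\A$. For $\beta\in\mathcal I$ put
\begin{align*}
\Psi_t(\beta)={}&\int_0^t\beta\Big[\mu-\rho-\pi\sigma^2-\int_{\Rr}\pi\theta\theta_\pi\,\nu(dz)\Big]ds+\int_0^t\beta\sigma\,d^-W\\
&+\int_0^t\!\!\int_{\Rr}\beta\theta_\pi\,\tilde N(d^-s,dz)+\int_0^t\beta\kappa_\pi\,dH,
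\end{align*}
and write $\Psi=\Psi_T$. The process of \cite{DS} is $M_\pi(t)=\Psi_t(1)$. These integrals and those in \eqref{wealth} exist, because $\beta\theta_\pi-\beta\theta$ and $\ln(1+\pi\theta)-\pi\theta$ are bounded by random multiples of $\theta^2$. If $\pi+\beta\in\A$, then
\begin{equation}\label{ratio}
\ln\frac{X_{\pi+\beta}}{X_\pi}=\Psi(\beta)-\frac12\int_0^T\beta^2\sigma^2ds-\sum_{s\le T}\phi\big(\beta(s)\Delta M_\pi(s)\big),
\end{equation}
where $\phi(x)=x-\ln(1+x)$. Indeed, with $\Rr$ replaced by $C_m$, this follows from \eqref{wealth}, the identity $1+(\pi+\beta)\theta=(1+\pi\theta)(1+\beta\theta_\pi)$ and its analogue for $\kappa$. Then let $m\to\infty$. By \eqref{ratio} and \eqref{standing}, for interior $\pi$ and $\beta\in\D$, the function
\[
g_\beta(y)=\ln(X_{\pi+y\beta}/X_\pi)
\]
is pathwise concave, with $g_\beta(0)=0$ and $g_\beta'(0)=\Psi(\beta)$.

When $X_\pi U'(X_\pi)$ is integrable, define
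\[
\frac{d\Q_\pi}{d\PP}=\frac{X_\pi U'(X_\pi)}{\E[X_\pi U'(X_\pi)]}.
\]
We say that $M_\pi$ has the \emph{martingale property} if it is $\Q_\pi$-integrable and
\[
\E_{\Q_\pi}[M_\pi(t')-M_\pi(t)\,|\,\G_t]=0,\qquad0\le t<t'\le T.
\]

For $\gamma\in[0,1]$, let $\U_\gamma$ be the class of utilities for which $x^\gamma U'(x)$ is nonincreasing. For $U\in C^2$ this says that the relative risk aversion $-xU''(x)/U'(x)$ is at least $\gamma$ everywhere. The class $\U_0$ consists of all concave utilities. We use the following assumptions on $\pi$.

\smallskip\noindent\textbf{Assumption $A_\gamma$.} For each $\beta\in\D$ there is $y>0$ such that $\pi\pm y\beta\in\A$ and
\[
\E\Big[\big(1+(1-\gamma)g_\beta(\pm y)^-\big)\big(U(X_\pi)-U(X_{\pi\pm y\beta})\big)^+\Big]<\infty.
\]

\noindent\textbf{Assumption $A_{\rm s.m.}$.} There is a filtration $\HH\supseteq\GG$, satisfying the usual conditions, in which $M_\pi$ is a semimartingale with $\langle M_\pi^c\rangle=\int_0^\cdot\sigma^2ds$ and $\Psi(\beta)=\int_0^T\beta\,dM_\pi$ for all $\beta\in\mathcal I$.

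\smallskip\noindent\textbf{Assumption $A_{K,\delta}$.} Assumption $A_{\rm s.m.}$ holds and $M_\pi=\bar M+\int_0^\cdot b\,ds$, where $\bar M$ is a $(\Q_\pi,\HH)$-martingale and $\E_{\Q_\pi}\int_0^T|b|\,ds<\infty$. If $\hat b$ is an optional version of $\E_{\Q_\pi}[b(s)|\G_s]$, the \emph{hidden drift} $b-\hat b$ is of type $(K,\delta)$ after $0$ under $\Q_\pi$.

\smallskip
When $J(\pi)$ is finite, $A_1$ only says that $J(\pi\pm y\beta)>-\infty$. Assumption $A_{\rm s.m.}$ holds under partial or delayed information. By this we mean that $W$ and $N$ are a Wiener process and a Poisson measure for some $\HH\supseteq\GG$, with $H$ adapted and the coefficients predictable for $\HH$. The forward integrals are then It\^o integrals. If also $\E\int_0^T\sigma^2ds<\infty$, then $\D$ contains all bounded c\`agl\`ad $\GG$-adapted processes \cite[Lemma 2.2]{DS}. With $\HH=\GG$, the identity $\Psi(\beta)=\int\beta\,dM_\pi$ is also used in the proof of \cite[Theorem 3.3 iii)]{DS}.

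\begin{theorem}\label{main}
Let $\pi\in\A$ be interior, with $U(X_\pi)$ and $X_\pi U'(X_\pi)$ integrable.
\begin{enumerate}
\item[i)] Suppose $U\in\U_\gamma$ and $A_\gamma$ holds. Then $\Psi(\beta)\in L^1(\Q_\pi)$ for all $\beta\in\D$. If $\pi$ is a weak local maximum, then $M_\pi$ has the martingale property.
\item[ii)] Suppose $\Psi(\beta)\in L^1(\Q_\pi)$ for all $\beta\in\D$. Suppose either that $A_{\rm f.v.}$ holds, or that $A_{\rm s.m.}$ holds and $\D$ contains all bounded c\`agl\`ad $\GG$-adapted processes. If $M_\pi$ has the martingale property, then
\begin{equation}\label{foc}
\E_{\Q_\pi}[\Psi(\beta)]=0\quad\text{for all }\beta\in\D.
\end{equation}
If moreover $U\in\U_1$, then $J(\pi')\le J(\pi)$ for every $\pi'\in\A$ with $\pi'-\pi$ bounded.
\item[iii)] Suppose $A_{K,\delta}$ holds and $U\in\U_\gamma$ with
\begin{equation}\label{threshold}
\gamma\ge1-\frac1{(1+K\sqrt\delta)^2}.
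\end{equation}
If $M_\pi$ has the martingale property, then $\pi$ is a global maximum. If in addition \eqref{threshold} is strict, every maximizer $\pi'\in\A$ satisfies $\sigma(\pi'-\pi)=0$ $dt\times d\PP$-a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Q=\Q_\pi$ and $p=1-\gamma$. A utility $U\in\U_\gamma$ is a concave function of $x^p$, or of $\ln x$ if $p=0$. For $x,z>0$, $a\ge0$ and $0\le s\le1$ this gives
\begin{align}
U(xz)-U(x)&\le xU'(x)\,\frac{z^p-1}p,\label{tangent}\\
U(x)-U(xe^{-sa})&\le s(1+pa)\big(U(x)-U(xe^{-a})\big).\label{chord}
\end{align}
Here $(z^p-1)/p$ means $\ln z$ if $p=0$. For \eqref{chord} with $pa>0$ we used the chord inequality and $(1-e^{-psa})/(1-e^{-pa})\le s(1+pa)$.

\medskip\noindent\textbf{Part i).} Take $\beta\in\D$ and $y$ as in $A_\gamma$, and put $a=g_\beta(y)^-$. Concavity gives $g_\beta(sy)\ge-sa$ for $0<s\le1$. By \eqref{chord},
\[
\frac{U(X_{\pi+sy\beta})-U(X_\pi)}s\ge-(1+pa)\big(U(X_\pi)-U(X_{\pi+y\beta})\big)^+.
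\]
The right side is integrable. The left side tends to $yX_\pi U'(X_\pi)\Psi(\beta)$ as $s\downarrow0$. So $\Psi(\beta)^-\in L^1(\Q)$, and the same argument for $-\beta$ gives $\Psi(\beta)\in L^1(\Q)$. At a weak local maximum, Fatou's lemma gives $\E_\Q[\Psi(\pm\beta)]\le0$ for $\beta\in\D^e$. The choice $\beta=\ind_G\ind_{(t,t']}$ with $G\in\G_t$ yields the martingale property.

\medskip\noindent\textbf{Part ii).} Under $A_{\rm f.v.}$ use the seminorm of Lemma \ref{smooth}. Then $\Psi(\beta)-\int_0^T\beta\sigma\,d^-W$ is the integral of $\beta$ against a process of finite variation. In the other case put $\|\cdot\|_*=0$. Completeness and statements b), c) of the lemma are then obvious. In both cases $\Psi$ is continuous from the Banach space $\D$ into $L^0$. The closed graph theorem gives a constant $C$ with
\begin{equation}\label{closed}
\E_\Q|\Psi(f)|\le C(\|f\|_\infty+\|f\|_*),\qquad f\in\D.
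\end{equation}
The functional $\ell=\E_\Q[\Psi(\cdot)]$ vanishes on $\D^e$, hence on every $\beta_\eta$. The difficulty is that $\beta_\eta$ need not converge to $\beta$ uniformly.

\smallskip\noindent\emph{Claim.} Let $B_n=(R_n,R_n']$ be decreasing stochastic intervals such that $\Psi(f\ind_{B_n})\to0$ a.s.\ for each $f\in\D$. Let $f_n\in\D$ be uniformly bounded and vanish off $B_n$, with $\|f_n\|_*\to0$. Then $\E_\Q|\Psi(f_n)|\to0$.

\smallskip
Otherwise $\E_\Q|\Psi(f_n)|>a>0$ along a subsequence. For each such $n$, Fatou's lemma gives $\E_\Q|\Psi(f_n\ind_{B_m^c})|>a$ for all large $m$. So we can choose $n_1<n_2<\cdots$ such that $e_j=f_{n_j}\ind_{B_{n_{j+1}}^c}$ satisfies $\E_\Q|\Psi(e_j)|>a$ and $\|e_j\|_*\le2^{-j}$. The $e_j$ have disjoint supports. By \eqref{closed}, $\E_\Q|\sum_{j\le k}\pm\Psi(e_j)|$ is bounded uniformly in $k$ and the signs. By Khintchine's inequality, its average over the signs is at least a universal positive multiple of
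\[
\E_\Q\Big[\Big(\sum_{j\le k}\Psi(e_j)^2\Big)^{1/2}\Big]\ge\frac1{\sqrt k}\sum_{j\le k}\E_\Q|\Psi(e_j)|\ge a\sqrt k.
\]
This contradiction proves the claim.

Now fix $\beta\in\D$ and $\epsilon>0$. Define stopping times by $R_0=0$ and
\[
R_{j+1}=T\wedge\inf\{t>R_j:|\beta(t+)-\beta(R_j+)|>\epsilon\}.
\]
Almost surely $R_j=T$ for large $j$. Put $f_\eta=\beta-\beta_\eta$. Then $|f_\eta|\le2\epsilon$ on each $(R_j+\eta,R_{j+1}]$. Hence, for $k\ge1$,
\[
f_\eta=f_\eta\ind_{(R_k,T]}+\sum_{j<k}f_\eta\ind_{(R_j,(R_j+\eta)\wedge R_{j+1}]}+r_{k,\eta},
\]
where $\|r_{k,\eta}\|_\infty\le2\epsilon$ and $\|r_{k,\eta}\|_*\le2k\|f_\eta\|_*$.

We have $\Psi(f\ind_{(R,R']})=\Psi_{R'}(f)-\Psi_R(f)$, and $t\mapsto\Psi_t(f)$ is right continuous. So the claim applies to each term of the middle sum as $\eta\downarrow0$. Choose $\eta_k$ so small that $|\ell|$ of the middle sum and $k\|f_{\eta_k}\|_*$ are both at most $1/k$. The claim with $B_k=(R_k,T]$ gives $\ell(f_{\eta_k}\ind_{(R_k,T]})\to0$. Since $\ell(\beta)=\ell(f_{\eta_k})$, we conclude from \eqref{closed} that $|\ell(\beta)|\le2C\epsilon$. This proves \eqref{foc}.

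If $U\in\U_1$, then \eqref{tangent} and \eqref{ratio} give $U(X_{\pi'})-U(X_\pi)\le X_\pi U'(X_\pi)\Psi(\pi'-\pi)$. For bounded $\pi'-\pi$ the right side has mean zero.

\medskip\noindent\textbf{Part iii).} The martingale property gives $\E_\Q\int_0^Tf\hat b\,ds=0$ for $f\in\D^e$. By a monotone class argument this holds for all bounded $\GG$-predictable $f$. An optional process agrees $ds\times d\Q$-a.e.\ with a predictable one. So $\hat b=0$ a.e., and $b$ itself is of type $(K,\delta)$.

The classes $\U_\gamma$ decrease with $\gamma$, so we may assume $p>0$. Let $\pi'\in\A$ and $\beta=\pi'-\pi$. By \eqref{ratio} and $A_{\rm s.m.}$, $X_{\pi'}/X_\pi=\mathcal E(\beta\cdot M_\pi)$. Now \eqref{tangent} and Lemma \ref{expo} yield
\begin{equation}\label{gap}
J(\pi')-J(\pi)\le\frac{\E[X_\pi U'(X_\pi)]}p\Big(\E_\Q\big[\mathcal E(\beta\cdot M_\pi)^p\big]-1\Big)\le0.
\end{equation}
If $J(\pi')=J(\pi)$, then $\E_\Q[\mathcal E(\beta\cdot M_\pi)^p]=1$. When \eqref{threshold} is strict, \eqref{key} then forces $\int_0^T\beta^2\sigma^2ds=0$ a.s.
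\end{proof}

Combining the three parts gives the following equivalences.

\begin{corollary}
Let $\pi$ be as in Theorem \ref{main}, let $U\in\U_\gamma$ and assume $A_\gamma$.
\begin{enumerate}
\item[a)] If $\gamma=1$ and $A_{\rm f.v.}$ holds, then for every filtration $\GG$ the martingale property, weak local maximality and local maximality are equivalent.
\item[b)] If $A_{K,\delta}$ and \eqref{threshold} hold, each of these three properties is equivalent to global maximality.
\end{enumerate}
\end{corollary}

\begin{remark}
The proof of \eqref{foc} uses no concavity of $U$. Under the uniform integrability assumption of \cite{DS}, \eqref{foc} says that $y\mapsto J(\pi+y\beta)$ has derivative zero at $0$. If these maps are concave for all bounded directions, $\pi$ is a local maximum. So either alternative in part ii) can replace the adaptedness in \cite[Theorem 3.3 iii)]{DS}.

The first alternative reaches beyond semimartingales. Take $\sigma=1$, all other coefficients zero, and let every $\G_t$ be generated by $(|W(s)|)_{s\le T}$. By symmetry $M_0=W$ has the martingale property. But $W$ is a semimartingale in no filtration containing $\GG$, since $|W|$ is known at time $0$ and has infinite variation.
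\end{remark}

\subsection{Some examples on the sharpness of the assumptions}

We first show that risk aversion below the threshold at a single level of wealth destroys the criterion, even in its weakest form.

\begin{theorem}\label{sharp}
Fix $T,c>0$. Let $U\in C^2$ be a concave utility with $U(x)\ge-Cx^{-n}$ near $0$, for some $C,n>0$. Suppose that at some $x_0>0$
\[
R:=-\frac{x_0U''(x_0)}{U'(x_0)}<1-\frac1{(1+c)^2}.
\]
Then there is a market with delayed information and initial wealth $x_0$ in which $\pi=0$ satisfies $A_0$ and $A_{K,\delta}$ with $K\sqrt\delta=c$, and $M_0$ has the martingale property, but $\pi=0$ is not a weak local maximum.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $(1-R)(1+c)^2(T-\delta)>T$, and put $K=c/\sqrt\delta$. Let $\HH=(\mathcal H_t)$ be the augmented filtration of $W$ and let $\G_t=\mathcal H_{(t-\delta)^+}$. Take $\sigma=1$, $\rho=\theta=\kappa=0$ and
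\[
\mu(t)=\frac c\delta\big(W(t)-W((t-\delta)^+)\big).
\]
Then $\Q_0=\PP$ and $M_0=W+\int_0^\cdot\mu\,ds$. The variable $\mu(t)$ is centred Gaussian with variance at most $K^2$. It is independent of $\G_t$ and $\G_{t+\delta}$-measurable. This gives $A_{K,\delta}$ and the martingale property. For bounded $\beta$, $\ln X_\beta$ has all exponential moments, which gives $A_0$.

We have $M_0(T)=\int_0^T\big(1+\frac c\delta(\delta\wedge(T-r))\big)dW(r)$, so its variance $v$ is at least $(1+c)^2(T-\delta)$. The constant portfolio $y$ gives $X_y=x_0\exp(yM_0(T)-y^2T/2)$. By Taylor's formula, the growth bounds on $U$ and dominated convergence,
\[
J(y)-J(0)=\tfrac12y^2x_0U'(x_0)\big((1-R)v-T\big)+o(y^2).
\]
This is positive for all small $y\ne0$.
\end{proof}

The next example shows that part ii) fails without a structural assumption, even for logarithmic utility.

\begin{example}\label{rough}
Let $T=1$, $U=\ln$, $\rho=\mu=\theta=\kappa=0$, and let $\GG$ be trivial. Choose $0\le\chi\in C_c^\infty((1/2,2))$ with $\sum_{n\ge1}\chi(2^n\epsilon)=1$ for $0<\epsilon\le1/2$. Put $k(v)=(v\chi(v))'$ and
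\[
\xi_n(s)=\int_s^\infty k(2^n(r-s))\,dW(r),\qquad\sigma(s)=\sum_{n\ge1}n^2\cos(2^ns)\,\xi_n(s).
\]
The smooth stationary process $\xi_n$ has the law of $2^{-n/2}\xi_0(2^n\cdot)$. Hence $\sup_{[0,1]}|\xi_n|$ has $L^4$ norm $O(2^{-n/4})$. So $\sigma$ is continuous, with square integrable supremum.

We have $\E[\xi_n(s)\nabla_\epsilon W(s)]=\chi(2^n\epsilon)$. For continuous deterministic $f$ it follows that
\begin{equation}\label{split}
\int_0^tf\sigma\,\nabla_\epsilon W\,ds=\sum_nn^2R_{n,\epsilon}(t)+\sum_n\chi(2^n\epsilon)a_n(t),
\end{equation}
where $a_n(t)=n^2\int_0^tf(s)\cos(2^ns)\,ds$ and
\[
R_{n,\epsilon}(t)=\int_0^tf(s)\cos(2^ns)\big[\xi_n(s)\nabla_\epsilon W(s)-\chi(2^n\epsilon)\big]ds.
\]
By Wick's formula, the covariance of the bracket at lag $v$ has absolute value at most
\[
2^{-n}\|k\|_2^2\,\epsilon^{-1}(1-|v|/\epsilon)^++|\bar k(v)\bar k(-v)|,
\]
where $\bar k$ is a moving average of $k(2^n\cdot)$. The integral of this bound over $v$ is at most $2^{1-n}\|k\|_2^2$. Moments in the second Wiener chaos are equivalent, so
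\[
\E|R_{n,\epsilon}(t)-R_{n,\epsilon}(t')|^4\le C4^{-n}|t-t'|^2.
\]
Kolmogorov's criterion gives $\|R_{n,\epsilon}\|_{\mathbb B}\le C'2^{-n/2}$, uniformly in $\epsilon$. For fixed $n$, $\int_0^\cdot f(s)\cos(2^ns)\nabla_\epsilon W\,ds$ converges in $L^2(\PP;C[0,1])$. Integrating by parts against $\xi_n$ shows that $R_{n,\epsilon}$ converges in $\mathbb B$. So the first sum in \eqref{split} converges in $\mathbb B$ to a centred process. Consequently, if $a_n\to a$ uniformly, then $f\sigma$ is forward integrable and $\E\int_0^tf\sigma\,d^-W=a(t)$.

For $f=1$ we get $a=0$. Thus $M_0=\int_0^\cdot\sigma\,d^-W$ has the martingale property. For $f=\beta$, where $\beta(s)=\sum_{j\ge1}j^{-2}\cos(2^js)$, we get $a_n(t)=t/2+O(n^22^{-n})$. Hence $\beta\in\D$ and
\[
J(y\beta)-J(0)=\frac y2-\frac{y^2}2\,\E\int_0^1\beta^2\sigma^2ds.
\]
So $\pi=0$ is not a local maximum, although the uniform integrability and concavity assumptions of \cite{DS} both hold.
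\end{example}

\section{On delayed information and power utility}

Assumption $A_{K,\delta}$ refers to $\Q_\pi$. We now give a model in which it follows from the market data, for every bounded portfolio with the martingale property.

Let $\Omega$ be the product of the canonical space of $W$, the canonical space of a Poisson process $H$ with rate $\lambda\ge0$, and a probability space $\Omega'$ with a right continuous filtration. The last factor may carry regime switches or other signals. Let $\PP$ be the product measure, $(\mathcal H_t^0)$ the product filtration and $\HH=(\mathcal H_t)$ its usual augmentation. Put
\[
\G_t=\mathcal H_{(t-\delta)^+}.
\]
Take $\rho=\theta=0$, constants $\sigma>0$ and $\kappa>-1$, and $\mu(t)=\sigma m(t,W,\omega')-\lambda\kappa$. The functional $m$, the Sharpe ratio relative to $\sigma$, is c\`agl\`ad and $(\mathcal H^0_t)$-predictable. It does not depend on $H$, and
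\[
|m|\le K_0,\qquad|m(t,w,\omega')-m(t,\bar w,\omega')|\le L\sup_{r\le t}|w(r)-\bar w(r)|.
\]

\begin{theorem}\label{delay}
In this model let $U(x)=x^p/p$ with $0<p<1$. Put $K=K_0e^{pLT/(1-p)}$ and suppose
\begin{equation}\label{small}
K\sqrt\delta\le p^{-1/2}-1.
\end{equation}
For bounded $\pi\in\A$ the following are equivalent:
\begin{enumerate}
\item[i)] $\pi$ is a weak local maximum;
\item[ii)] $M_\pi$ has the martingale property;
\item[iii)] $\pi$ is a global maximum.
\end{enumerate}
They imply $A_{K,\delta}$. If they hold and \eqref{small} is strict, $\pi$ is the only maximizer in $\A$.
\end{theorem}

\begin{proof}
The portfolio $\pi$ is interior and $A_{\rm s.m.}$ holds. For bounded admissible portfolios, log-wealth has all exponential moments, so $A_{1-p}$ holds. Hence i) implies ii) by Theorem \ref{main}. Clearly iii) implies i).

Assume ii), and write $\Q=\Q_\pi$ and $Z=X_\pi^p$. By Girsanov's theorem \cite[Section III.3]{JS}, there are predictable $h$ and $\lambda^\Q$ such that, under $(\Q,\HH)$, $W-\int h\,ds$ is a Wiener process and $H$ has intensity $\lambda^\Q$. Both $h$ and $\lambda^\Q$ are $ds\times d\Q$-integrable, because $Z\in L^2(\PP)$. So $M_\pi$ is a $(\Q,\HH)$-martingale plus the integral of
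\[
b=\sigma(m+h)-\lambda\kappa-\sigma^2\pi+\kappa_\pi\lambda^\Q.
\]
As in the proof of Theorem \ref{main} iii), $\E_\Q[b(s)|\G_s]=0$ for a.e.\ $s$.

Let $P(t)$ be the statement that $J(\pi')\le J(\pi)$ for all $\pi'\in\A$ that agree with $\pi$ on $(0,t]$. Trivially $P(T)$ holds. We assume $P(t)$ and prove $P(t_0)$ for $t_0=(t-\delta)^+$.

We take versions of all predictable processes that are predictable for the uncompleted filtrations. Below we compose $\pi$ with three transformations of $\Omega$. Each is nonanticipative and changes neither $\omega'$ nor the paths up to $t_0$. Each maps $\PP$ to an absolutely continuous measure; for the insertion of a jump, this holds after averaging over the time of insertion. The compositions are therefore bounded admissible portfolios. Because of the delay they agree with $\pi$ on $(0,t]$, so $P(t)$ applies to them.

\medskip\noindent\textbf{Step 1: the drift of $W$.} Put $\Gamma(s)=\sigma\|\int_s^T|\pi|\,dr\|_{L^\infty}$. Fix $t_0\le s<s'\le T$ and $G\in\mathcal H_s^0$, and let $\psi(r)=(r\wedge s'-s)^+$. Let $\pi^y$ be $\pi$ with $W$ replaced by $W-y\ind_G\psi$. Set
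\[
\Xi=W(s')-W(s)-p\sigma\int_s^{s'}\pi\,dr.
\]
By $P(t)$, the Cameron--Martin formula and the Lipschitz bound on $m$,
\[
\E[\ind_GZ]\ge\E[\ind_GX_{\pi^y}^p]\ge\E\Big[\ind_GZ\exp\Big(-y\Xi-\big(|y|pL\Gamma(s)+\tfrac12y^2\big)(s'-s)\Big)\Big].
\]
Use $e^x\ge1+x$, divide by $|y|$ and let $y\to0$ from both sides. This gives
\[
\Big|\E_\Q\Big[\ind_G\int_s^{s'}(h-p\sigma\pi)\,dr\Big]\Big|=|\E_\Q[\ind_G\Xi]|\le pL\Gamma(s)(s'-s)\Q(G).
\]
The function $\Gamma$ is continuous and nonincreasing. A monotone class argument yields
\begin{equation}\label{hbound}
|h-p\sigma\pi|\le pL\Gamma\quad\text{a.e.\ on }(t_0,T]\times\Omega.
\end{equation}

\noindent\textbf{Step 2: the intensity of $H$.} Put $v=(1+\kappa\pi)^p$. We show that
\begin{equation}\label{intensity}
\lambda^\Q=\lambda v\quad\text{a.e.\ on }(t_0,T]\times\Omega.
\end{equation}
We may assume $\lambda>0$. Write $\omega\pm\varepsilon_r$ for $\omega$ with a jump of $H$ added or removed at time $r$. This does not change the value at $r$ of a predictable process. Mecke's formula \cite[Theorem 4.1]{LP} states that
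\[
\E\int_0^Tf(r,\omega)\,dH(r)=\lambda\,\E\int_0^Tf(r,\omega+\varepsilon_r)\,dr\quad\text{for measurable }f\ge0.
\]

Let $B\subseteq(t_0,T]\times\Omega$ be predictable. For a.e.\ $r$, consider the portfolio that equals $\pi(\omega+\varepsilon_r)$ if $(r,\omega)\in B$, and $\pi(\omega)$ otherwise. Since $m$ does not depend on $H$, the $p$-th power of its wealth in the first case is $Z(\omega+\varepsilon_r)/v(r)$. So $P(t)$ gives $\E[\ind_B(r)Z(\omega+\varepsilon_r)/v(r)]\le\E[\ind_B(r)Z]$. Integrating in $r$ and using Mecke's formula, we obtain
\[
\E_\Q\int_0^T\ind_B\frac{\lambda^\Q}v\,dr=\E_\Q\int_0^T\frac{\ind_B}v\,dH\le\lambda\,\E_\Q\int_0^T\ind_B\,dr.
\]
Thus $\lambda^\Q\le\lambda v$ after $t_0$.

Now let $B$ be the part of $\{\lambda^\Q<\lambda v\}$ after $t_0$. Let $R$ be the first jump time of $H$ in $B$, with $R=\infty$ if there is none. Use $\pi(\omega-\varepsilon_R)$ on $\{R\le T\}$ and $\pi(\omega)$ otherwise. On $\{R\le T\}$ the $p$-th power of the wealth is $Z(\omega-\varepsilon_R)v(R)$. Mecke's formula and $P(t)$ give
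\[
\E_\Q\int_0^{R\wedge T}\ind_B\lambda v\,dr\le\Q(R\le T)=\E_\Q\int_0^{R\wedge T}\ind_B\lambda^\Q\,dr.
\]
By the choice of $B$, $\int_0^{R\wedge T}\ind_B\,dr=0$ a.s. Hence $\Q(R\le T)=0$ and $B$ is null. This proves \eqref{intensity}.

\medskip\noindent\textbf{Step 3: the hidden drift.} By \eqref{intensity}, after $t_0$ we have $b=\sigma\xi-\Phi(\pi)$, where
\[
\xi=m+h-p\sigma\pi,\qquad\Phi(x)=(1-p)\sigma^2x+\lambda\kappa\big(1-(1+\kappa x)^{p-1}\big).
\]
By \eqref{hbound}, $|\xi(s)|\le k(s):=K_0+pL\Gamma(s)$. Since $\E_\Q[b(s)|\G_s]=0$, we have $\Phi(\pi(s))=\sigma\E_\Q[\xi(s)|\G_s]$. Both terms of $\Phi(x)$ have the sign of $x$, so $(1-p)\sigma|\pi|\le k$ a.e.\ after $t_0$. Therefore
\[
k(s)\le K_0+\frac{pL}{1-p}\int_s^Tk(r)\,dr,\qquad t_0\le s\le T.
\]
Gronwall's lemma gives $k\le K$ on $[t_0,T]$. Thus $b(s)=\sigma(\xi(s)-\E_\Q[\xi(s)|\G_s])$ with $|\xi(s)|\le K$. By Hoeffding's lemma \cite{Ho}, a centred variable with values in an interval of length $2K$ has moment generating function at most $e^{y^2K^2/2}$. Applied conditionally, this gives \eqref{subg}. Also $b(s)$ is measurable for $\mathcal H_s=\G_{s+\delta}$. So $b$ is of type $(K,\delta)$ after $t_0$.

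Condition \eqref{small} says that $p\le(1+K\sqrt\delta)^{-2}$. Lemma \ref{expo} now gives \eqref{gap} for all $\pi'\in\A$ that agree with $\pi$ on $(0,t_0]$. This is $P(t_0)$. After finitely many steps we reach $t_0=0$, which proves iii) and $A_{K,\delta}$. Uniqueness follows from Theorem \ref{main} iii).
\end{proof}

\begin{remark}
For each $p\in(0,1)$, condition \eqref{small} holds for all sufficiently small delays. These utilities have relative risk aversion below one, and $M_\pi$ is not $\GG$-adapted. So neither \cite[Lemma 3.4]{DS} nor \cite[Theorem 3.3 iii)]{DS} applies. If the Sharpe ratio is driven by $\Omega'$ alone, then $L=0$ and \eqref{small} does not depend on the horizon.
\end{remark}

\end{document}
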